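\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\LRU}{\mathrm{LRU}}
\newcommand{\evict}{\mathit{evict}}
\newcommand{\tr}{\mathit{tr}}

\begin{document}

\title[On the Growth of the Leak Ratio]{On the Growth of the Leak Ratio for Deterministic and Random Cache Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Caches make the running time of a program depend on its memory accesses. The leak ratio of Ca\~nones, K\"opf, and Reineke measures how much more one cache algorithm can disclose in this way than another, on traces of length $l$. For deterministic algorithms they showed that it is symmetric up to a factor of two and, under finite control, either bounded or linear. We sharpen this characterization and extend it to comparisons with randomized algorithms. Our setting is demand paging over an unbounded address space, with an adversary who times a single run.

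First, for deterministic algorithms with finite control, the leak ratio is eventually a linear function plus a periodic one. The slopes $\alpha,\beta$ in the two directions range over exactly the rationals in $[0,1]$ with $|\alpha-\beta|\le\alpha\beta$.

Second, with leakage measured by min-entropy capacity, every deterministic algorithm has leak ratio $\Theta(l)$ relative to fully-associative random replacement with at least two lines. If the deterministic algorithm has finite control, the opposite ratio is $\Theta(\sqrt l)$, $\Theta(l/\log l)$, or $\Theta(l)$, and we characterize each case. It is $\Theta(\sqrt l)$ for LRU and FIFO of the same capacity, so randomization breaks both the symmetry and the dichotomy. Nevertheless, if any randomized algorithm has bounded leak ratio relative to a deterministic one, then the opposite ratio is bounded too.
\end{abstract}

\maketitle

\section{Introduction}

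A memory access that misses the cache takes far longer than one that hits. The execution time of a program therefore reveals its number of misses, and with it something about the addresses it has touched. How much is revealed depends on the cache algorithm, so a designer would like to know which algorithm to prefer.

Ca\~nones, K\"opf, and Reineke~\cite{CKR19} made this question precise. Their \emph{leak ratio} $r_{P,Q}(l)$ is the largest factor by which the leakage of an algorithm $P$ exceeds that of an algorithm $Q$, over all programs that make $l$ accesses. For deterministic algorithms they proved that $r_{P,Q}$ and $r_{Q,P}$ agree up to a factor of two, and that finite control forces both into $\Theta(1)$ or both into $\Theta(l)$. They pointed out two matters that these theorems do not settle. One is the role of the hidden constants, which are all that can separate two deterministic algorithms. The other is whether randomized algorithms escape the theorems altogether.

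This paper addresses both. We keep the model of~\cite{CKR19}, with demand paging, unboundedly many memory blocks, and one observation of the total execution time. For randomized algorithms we measure leakage by min-entropy capacity, which specializes to the measure used there.
\begin{itemize}
\item For deterministic algorithms with finite control, $r_{P,Q}(l)$ and $r_{Q,P}(l)$ equal $\alpha l$ and $\beta l$ up to eventually periodic terms. A pair $(\alpha,\beta)$ occurs if and only if it consists of rationals in $[0,1]$ with $|\alpha-\beta|\le\alpha\beta$.
\item Non-dominance extends to an arbitrary randomized $P$ and a deterministic $Q$. If $r_{P,Q}$ is bounded, so is $r_{Q,P}$. If $r_{Q,P}$ is linear, then $r_{P,Q}$ is at least logarithmic, and an algorithm with infinite control attains this bound.
\item For fully-associative random replacement $R$ with at least two lines, $r_{Q,R}$ is linear for every deterministic $Q$. If $Q$ has finite control, then $r_{R,Q}$ has one of exactly three shapes: $\Theta(\sqrt l)$, $\Theta(l/\log l)$, or $\Theta(l)$. In particular, random replacement has a quadratic advantage over LRU and FIFO of the same capacity.
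\end{itemize}

The proofs have three main ingredients.
\begin{enumerate}
\item Under finite control, the possible lengths and miss counts of two deterministic algorithms form a semilinear set. Caches with two lines already give this set enough different shapes to realize every admissible pair of slopes.
\item The leak ratio of a randomized algorithm relative to a deterministic one is governed by the largest probability with which a single trace produces each difference in misses.
\item On any trace, each passage of random replacement from a miss to a hit on a different block conceals a coin flip. The flip changes the number of misses but leaves no mark on the cache content. A large difference from LRU requires many such passages, and hence comes with a lot of noise.
\end{enumerate}

\subsection*{Organization of the paper}
Sections~\ref{sec:prelim} and~\ref{sec:ratio} define cache algorithms and the leak ratio. Section~\ref{sec:main} states and discusses the results, which are proved in Sections~\ref{sec:slopes}--\ref{sec:lower}. Section~\ref{sec:related} covers related work, and Section~\ref{sec:concl} concludes.

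\section{Preliminaries}\label{sec:prelim}

We fix a countably infinite set $B$ of memory blocks. A \emph{trace} is a sequence of blocks. The deterministic part of the following definition is from~\cite{CKR19}.

\begin{defi}
A \emph{deterministic cache algorithm} $P$ is given by a set $S_P$ of control states, an initial state, a capacity $n_P\ge1$, and functions
\[
\tr_P\colon S_P\times\{0,\dots,n_P-1\}\to S_P,\qquad
\evict_P\colon S_P\times B\to S_P\times\{0,\dots,n_P-1\}.
\]
In a \emph{randomized} algorithm, these functions return discrete probability distributions, which are sampled afresh at each use.
\end{defi}

A \emph{configuration} consists of a control state $s$ and the content of the $n_P$ lines, all of which are invalid at the start. An access to $b$ is a \emph{hit} if some line $j$ holds $b$, and the state then becomes $\tr_P(s,j)$. Otherwise it is a \emph{miss}, and $\evict_P(s,b)$ supplies the next state and the line that receives $b$. We write $P(t)$ for the number of misses on the trace $t$. For randomized $P$ this is a random variable.

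An algorithm has \emph{finite control} if $S_P$ is finite, and it is \emph{address-independent} if $\evict_P$ ignores its second argument. We write $\LRU_n$ for least-recently-used replacement with $n$ lines. \emph{Random replacement} with capacity $n$ has a single control state, and on each miss it chooses uniformly among all $n$ lines, valid or not.

\smallskip\noindent\emph{Notation:}
A block is \emph{fresh} if it has not occurred earlier in the trace. An access is a \emph{repetition} if it requests the same block as the access just before it, and \emph{proper} otherwise. In every algorithm, fresh blocks miss and repetitions hit. To \emph{pad} a nonempty trace $t$ with $k$ misses to length $l\ge|t|+k$ is to append $k$ fresh blocks followed by $l-|t|-k$ repetitions. This increases the number of misses of every algorithm by exactly $k$. Constants in asymptotic notation may depend on the algorithms, but never on the trace or its length.

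\section{Leak Ratio}\label{sec:ratio}

\subsection{Quantifying and Comparing Leaks}

A program is represented by a finite nonempty set $T\subseteq B^l$ of traces, where $l\ge1$. The adversary observes the number of misses on one of them. We quantify the leak by
\[
L_P(T)=\sum_{y\in\NN}\ \max_{t\in T}\ \Pr[P(t)=y].
\]
This is the largest factor, over all priors on $T$, by which the observation improves the probability of guessing the trace in one try~\cite{BCP09}. Its logarithm is the min-entropy capacity. For deterministic $P$ we have $L_P(T)=|P(T)|$, the number of possible observations.

\begin{defi}
The \emph{leak ratio} of $P$ relative to $Q$ is
\[
r_{P,Q}(l)=\sup\{L_P(T)/L_Q(T)\mid T\subseteq B^l\text{ finite and nonempty}\}.
\]
We say that $P$ \emph{dominates} $Q$ if $r_{P,Q}$ is bounded and $r_{Q,P}$ is not.
\end{defi}

For deterministic algorithms this is the leak ratio of~\cite{CKR19}. We always have $1\le r_{P,Q}(l)\le l$, and appending a repetition to every trace shows that $r_{P,Q}$ is nondecreasing.

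\subsection{Known Results}

For deterministic $P$ and $Q$, Theorem~6.3 of~\cite{CKR19} gives $r_{P,Q}(l)\le2r_{Q,P}(l)-1$. Theorem~4.3 there states that under finite control $r_{P,Q}$ is in $\Theta(1)$ or $\Theta(l)$, with a proof written for address-independent algorithms. We rely only on the following result of that paper.

\begin{prop}[{\cite[Proposition 5.1]{CKR19}}]\label{prop:pair}
For deterministic $P$ and $Q$,
\[
r_{P,Q}(l)=1+\max\{P(t_2)-P(t_1)\mid t_1,t_2\in B^l,\ Q(t_1)=Q(t_2)\}.
\]
\end{prop}

\section{Characterizing the Leak Ratio}\label{sec:main}

We state our results in three groups: for two deterministic algorithms, for a deterministic and an arbitrary randomized algorithm, and for random replacement.

\subsection{Slopes of Deterministic Algorithms}

The first theorem describes exactly how much two deterministic finite-control algorithms can differ in the growth rates of their leak ratios.

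\begin{thm}\label{thm:slopes}
Let $P$ and $Q$ be deterministic algorithms.
\begin{enumerate}
\item For all $l\ge1$ we have $r_{Q,P}\bigl(l+r_{P,Q}(l)-1\bigr)\ge r_{P,Q}(l)$.
\item If both have finite control, there are a rational \emph{slope} $\alpha_{P,Q}$ and an integer $p\ge1$ such that, for all sufficiently large $l$,
\[
r_{P,Q}(l+p)=r_{P,Q}(l)+\alpha_{P,Q}\,p .
\]
\item As $P$ and $Q$ range over the deterministic finite-control algorithms, the pair $(\alpha_{P,Q},\alpha_{Q,P})$ ranges over exactly the set
\[
\bigl\{(\alpha,\beta)\in(\mathbb{Q}\cap[0,1])^2\bigm| |\alpha-\beta|\le\alpha\beta\bigr\}.
\]
Each such pair is attained by address-independent algorithms of capacity two.
\end{enumerate}
\end{thm}

Part (2) refines the dichotomy of~\cite{CKR19}, and part (3) replaces the factor two between the slopes by the sharp bound $\alpha\le(1+\alpha)\beta$. For positive slopes the condition reads $|1/\alpha-1/\beta|\le1$. That is, the average numbers of accesses needed to raise the two ratios by one differ by at most one. The pair $(1,\frac12)$ shows that the constant two of~\cite{CKR19} cannot be replaced by a smaller one. We prove the theorem in Section~\ref{sec:slopes}.

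\subsection{Non-Dominance under Randomization}

Randomization can open an exponential gap between the two leak ratios, but it cannot dominate a deterministic algorithm.

\begin{thm}\label{thm:nodom}
Let $P$ be a randomized and $Q$ a deterministic algorithm.
\begin{enumerate}
\item If $r_{P,Q}$ is bounded, then so is $r_{Q,P}$.
\item If $r_{Q,P}(l)\in\Omega(l)$, then $r_{P,Q}(l)\in\Omega(\log l)$.
\item For $Q=\LRU_2$ there is a $P$ with capacity two and infinite control such that $r_{Q,P}(l)\in\Theta(l)$ and $r_{P,Q}(l)\in\Theta(\log l)$.
\end{enumerate}
\end{thm}

The proof is in Section~\ref{sec:diff}.

\subsection{Shapes for Random Replacement}

From now on, $R$ denotes random replacement with a fixed capacity $n\ge2$. Its leak ratio relative to $Q$ depends on how $Q$ treats two extreme kinds of workload: those that keep to a few blocks, and those that reuse blocks only after a long time.

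A \emph{segment} of a trace is a sequence of consecutive proper accesses. Repetitions between them are executed, but count towards neither its length nor its hits. A segment is \emph{$K$-sparse} if any two of its accesses at distance at most $K$ in the segment request different blocks.

\begin{defi}
A deterministic algorithm $Q$
\begin{itemize}
\item \emph{settles} if there is a $K\ge1$ such that, in every trace, $Q$ has at most $K$ misses on each segment with at most $n$ distinct blocks;
\item \emph{forgets} if there is a $K\ge1$ such that, in every trace, $Q$ has at most $K$ hits on each $K$-sparse segment.
\end{itemize}
\end{defi}

\begin{thm}\label{thm:random}
Let $R$ be random replacement with capacity $n\ge2$, and let $Q$ be a deterministic algorithm of any capacity. Then
\[
r_{Q,R}(l)\in\Theta(l)\qquad\text{and}\qquad r_{R,Q}(l)\in\Omega(\sqrt l).
\]
If $Q$ has finite control, then
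\[
r_{R,Q}(l)\in
\begin{cases}
\Theta(\sqrt l)&\text{if $Q$ settles and forgets,}\\
\Theta(l/\log l)&\text{if $Q$ settles but does not forget,}\\
\Theta(l)&\text{if $Q$ does not settle.}
\end{cases}
\]
\end{thm}

We prove the upper bounds in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. All three cases arise for familiar designs.

\begin{exa}
Let $Q$ be LRU or FIFO with capacity $n_Q\ge n$. On a segment with at most $n$ distinct blocks, neither policy misses twice on the same block, so $Q$ settles. In a $2n_Q$-sparse segment, two successive accesses to a block enclose $2n_Q$ consecutive accesses to distinct other blocks. At least $n_Q$ of these miss, which evicts the block. Thus only first occurrences in the segment can hit, and at most $n_Q$ of them do. So $Q$ forgets, and
\[
r_{R,Q}(l)\in\Theta(\sqrt l),\qquad r_{Q,R}(l)\in\Theta(l).
\]
\end{exa}

\begin{exa}
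Let $Q$ lock the first block of the trace in one line and run LRU on $n$ further lines. It settles for the same reason as LRU. It does not forget, since the locked block hits after any number of fresh blocks. Hence $r_{R,Q}(l)\in\Theta(l/\log l)$.
\end{exa}

\begin{exa}
An algorithm with fewer than $n$ lines does not settle. Neither does tree-based pseudo-LRU with $n\ge4$ lines, where $n$ is a power of two. Once that cache is full, an access to a block $a$ directs the next eviction to the half that does not hold $a$. If we alternate $a$ with a cycle through $n/2+1$ initially uncached blocks, these have to share $n/2$ lines and keep missing, although only $n/2+2\le n$ blocks are involved. In both cases the two leak ratios are linear.
\end{exa}

\subsection{Discussion}

\begin{enumerate}
\item The roles of $P$ and $Q$ in Theorem~\ref{thm:nodom} cannot be exchanged. Let $M$ choose between $\LRU_1$ and $\LRU_2$ by one fair coin flip. Then $L_M\ge L_{\LRU_i}/2$ for $i=1,2$, so $r_{\LRU_2,M}\le2$. On the traces that use exactly two given blocks, $\LRU_2$ yields one observation and $\LRU_1$ yields $l-1$, so $r_{M,\LRU_2}(l)\ge(l-1)/2$. Thus a deterministic algorithm can dominate a randomized one.
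\item The advantage of random replacement concerns a single run with secret coins. An adversary who can repeat a run with the same secret can average the noise away, and our upper bounds do not cover that situation.
\item The leak ratio is a worst case over all sets of traces, with the capacities held fixed. It does not predict which algorithm leaks less on a particular program.
\item We do not classify pairs of two randomized algorithms, and we do not treat prefetching.
\end{enumerate}

\section{Slopes from Finite Control}\label{sec:slopes}

In this section all algorithms are deterministic. We first derive the restrictions in Theorem~\ref{thm:slopes}, and then construct algorithms showing that there are no others.

\subsection{Existence of the Slopes}

\begin{proof}[Proof of Theorem~\ref{thm:slopes}(1)]
Let $k=r_{P,Q}(l)-1$. Proposition~\ref{prop:pair} provides $t_1,t_2\in B^l$ with $Q(t_1)=Q(t_2)$ and $P(t_2)=P(t_1)+k$. Pad both to length $l+k$, the first with $k$ misses and the second with none. The resulting traces agree under $P$ and differ by $k$ under $Q$. Hence $r_{Q,P}(l+k)\ge k+1$.
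\end{proof}

For part (2) we reduce to finitely many blocks, by a variant of the renaming argument of~\cite{RG08,CKR19} that allows evictions to depend on addresses.

\begin{lem}\label{lem:alphabet}
If $P$ and $Q$ have finite control, there is a finite $B_0\subseteq B$ with the following property. For every trace $t$, some $t'\in B_0^{|t|}$ produces the same sequence of hits and misses as $t$ in both algorithms.
\end{lem}

\begin{proof}
Call the pair of functions $(\evict_P(\cdot,b),\evict_Q(\cdot,b))$ the type of $b$. Finite control implies that there are finitely many types. Let $B_0$ contain $n_P+n_Q+1$ blocks of each type, or all blocks of the type if there are fewer.

We build $t'$ access by access. We maintain a type-preserving permutation $\pi$ of $B$ that maps the two configurations reached on $t$ to those reached on $t'$. Let $b$ be the next block of $t$. If $\pi(b)\notin B_0$, then $\pi(b)$ is in neither cache on $t'$, and $B_0$ contains a block $b'$ of the same type that is also in neither cache. Composing $\pi$ with the transposition of $\pi(b)$ and $b'$ preserves the invariant. So we may assume $\pi(b)\in B_0$, and we append $\pi(b)$ to $t'$. In each algorithm this access has the same outcome, uses the same line, and leads to the same control state as the access to $b$.
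\end{proof}

A subset of $\NN^d$ is \emph{semilinear} if it is a finite union of \emph{linear} sets $v+\NN w_1+\dots+\NN w_k$ with $v,w_i\in\NN^d$. We use two classical facts. The vectors of letter counts of the words of a regular language form a semilinear set~\cite{Par66}. The semilinear sets are exactly those definable in Presburger arithmetic~\cite{GS66}.

\begin{proof}[Proof of Theorem~\ref{thm:slopes}(2)]
Only finitely many pairs of configurations are reachable with blocks from $B_0$. By Lemma~\ref{lem:alphabet}, the joint sequences of outcomes of $P$ and $Q$ therefore form a regular language over $\{\text{hit},\text{miss}\}^2$. It follows that $\{(|t|,P(t),Q(t))\mid t\in B^*\}$ is Presburger-definable. By Proposition~\ref{prop:pair}, so is the graph of $r=r_{P,Q}$, which is thus a finite union of linear sets.

Each nonzero period $(x,y)$ of one of these sets has $x>0$, because $r$ is a function. Let $p$ be a common multiple of all these $x$. For all but finitely many $l$, the point $(l,r(l))$ lies in a linear set with a nonzero period $(x,y)$, and then
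\[
r(l+jp)=r(l)+jp\,y/x\qquad\text{for all }j\ge0.
\]
Since $r$ is nondecreasing, this forces $\lim_{m\to\infty}r(m)/m=y/x$. So $y/x$ does not depend on $l$, and it is the required slope.
\end{proof}

Write $\alpha=\alpha_{P,Q}$ and $\beta=\alpha_{Q,P}$. Both lie in $[0,1]$. Dividing the inequality of part (1) by $l$ and passing to the limit gives $\beta(1+\alpha)\ge\alpha$. Symmetrically $\alpha(1+\beta)\ge\beta$. Together these say $|\alpha-\beta|\le\alpha\beta$, which is one inclusion of part (3).

\subsection{Realizing the Slopes}

The other inclusion uses modifications of $\LRU_2$. In a cache with two lines, call the most recently used line \emph{current}; initially an arbitrary fixed line is current. A \emph{script} is an ultimately periodic infinite word, read at one letter per access, over the following instructions:
\begin{itemize}
\item[$\mathsf h$:] expect a hit on the current line, that is, a repetition;
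\item[$\mathsf m$:] expect a miss and replace the other line, as LRU does;
\item[$\mathsf e$:] expect a miss and replace the current line.
\end{itemize}
At the first access that is not as expected, the algorithm abandons the script and serves this and all later accesses by the LRU rule. Such an algorithm is address-independent and has finite control. We use the following observation.
\begin{itemize}
\item[$(*)$] After serving by the LRU rule a proper access other than the first, a cache with two lines holds the two most recently used blocks, whatever it did before.
\end{itemize}

\begin{proof}[Proof of the remaining inclusion in Theorem~\ref{thm:slopes}(3)]
If one slope is zero, the condition forces both to be zero, and $P=Q=\LRU_2$ will do. Otherwise we may assume by symmetry that $\alpha=u/N$ and $\beta=v/N$ with integers $1\le v\le u\le N$. Take the scripts
\[
P\colon\ \mathsf{mm}\,(\mathsf e^{u-v}\mathsf m^{v}\mathsf h^{N-u})^\omega,
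\qquad
Q\colon\ \mathsf{mh}\,(\mathsf e^{v}\mathsf h^{N-v})^\omega .
\]
Consider a trace $t$ of length $l\ge2$. At its second access exactly one algorithm abandons its script, and that algorithm coincides with $\LRU_2$ on all of $t$. Let $t_0$ be the longest prefix on which the other follows its script, and let $s=|t_0|$. The scripted algorithm misses on every proper access of $t_0$.

Suppose that $P$ follows its script. Then $Q(t_0)\le P(t_0)=\alpha s+\OO(1)$. After an instruction $\mathsf m$, both caches hold the same blocks by $(*)$, so the next proper access of $t_0$ also misses in $Q$. Hence $Q(t_0)\ge\beta s-\OO(1)$. After an instruction $\mathsf e$, the second most recently used block is cached in $Q$ but not in $P$. Always choosing it as the next proper access yields traces of every length $s$ that follow the script and have $Q(t_0)=\beta s+\OO(1)$.

Suppose that $Q$ follows its script. Then $0\le P(t_0)\le Q(t_0)=\beta s+\OO(1)$. Since $Q$ uses only one line, the script can be followed for any length with just two blocks, and then $P(t_0)\le2$.

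After $t_0$ both algorithms use the LRU rule, so by $(*)$ they disagree on at most one further access. Every other access adds $(0,0)$ or $(1,1)$ to the pair of miss counts. Consequently $(P(t),Q(t))$ is within bounded distance of $l\Delta$, where $\Delta$ is the convex hull of
\[
(0,0),\quad(\alpha,\beta),\quad(1,1),\quad(0,\beta).
\]
At these points the function $x-y$ takes values in $[-\beta,\alpha-\beta]$. So two traces that agree under $Q$ differ by at most $\alpha l+\OO(1)$ under $P$. The function $y-(1-\beta)x$ takes the values
\[
0,\quad\beta-\alpha+\alpha\beta,\quad\beta,\quad\beta,
\]
which lie in $[0,\beta]$ because $\alpha-\beta\le\alpha\beta$. So two traces that agree under $P$ differ by at most $\beta l+\OO(1)$ under $Q$. Proposition~\ref{prop:pair} gives $\alpha_{P,Q}\le\alpha$ and $\alpha_{Q,P}\le\beta$.

Conversely, we have found traces of length $l$ whose miss counts are within $\OO(1)$ of $(\alpha l,\beta l)$ and of $(0,\beta l)$, and a constant trace has the counts $(1,1)$. Padding to length $l+\OO(1)$ makes the first two agree under $Q$, which shows $\alpha_{P,Q}\ge\alpha$. Likewise it makes the last two agree under $P$, which shows $\alpha_{Q,P}\ge\beta$.
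\end{proof}

\section{Leak Ratio from the Difference in Misses}\label{sec:diff}

For deterministic algorithms, the largest difference in misses on a single trace approximates the leak ratio~\cite[Corollary 6.2]{CKR19}. We now develop a counterpart for randomized $P$ and deterministic $Q$, in which each difference is weighted by how reliably it can be produced. For an integer $d$ let
\[
\phi_l(d)=\sup_{1\le|t|\le l}\Pr[P(t)-Q(t)=d],
\qquad
\Phi(l)=\sum_{d}\phi_l(d).
\]
Note that $\phi_l(d)$ is nondecreasing in $l$ and vanishes for $|d|\ge l$. We call $\sum_{d\in I}\phi_l(d)$ the \emph{weight} of a set $I$ of integers. It is at least $\Pr[P(t)-Q(t)\in I]$ for every nonempty trace $t$ of length at most $l$.

\begin{lem}\label{lem:phi}
For randomized $P$, deterministic $Q$, and integers $l\ge1$ and $w\ge0$,
\begin{gather}
r_{P,Q}(l)\le\Phi(l)\le r_{P,Q}(2l),\label{eq:phi}\\
\sum_{|d|>w}\phi_l(d)\ge1-\frac{2w+1}{r_{Q,P}(l)}.\label{eq:tail}
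\end{gather}
\end{lem}

\begin{proof}
Split $T\subseteq B^l$ into the classes $T_q=\{t\in T\mid Q(t)=q\}$ for $q\in Q(T)$. Each satisfies $L_P(T_q)\le\sum_y\phi_l(y-q)\le\Phi(l)$. Hence $L_P(T)\le\sum_qL_P(T_q)\le|Q(T)|\,\Phi(l)$, which is the first inequality.

For the second, choose for each $|d|<l$ any nonempty trace $t_d$ of length at most $l$, and pad it with $l-Q(t_d)$ misses to length $2l$. On the resulting set $T$ the algorithm $Q$ always has $l$ misses, so $L_Q(T)=1$. The observations $y=l+d$ give $L_P(T)\ge\sum_d\Pr[P(t_d)-Q(t_d)=d]$. Now take the supremum over the choices of the $t_d$.

Finally, let $\varepsilon$ be the left side of~\eqref{eq:tail}. Given $T\subseteq B^l$, choose one trace $t_q$ from each class $T_q$. Then
\[
(1-\varepsilon)\,|Q(T)|\le\sum_{q\in Q(T)}\ \sum_{y:\,|y-q|\le w}\Pr[P(t_q)=y]\le(2w+1)\,L_P(T),
\]
because each $y$ occurs for at most $2w+1$ values of $q$. Hence $(1-\varepsilon)\,r_{Q,P}(l)\le2w+1$.
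\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nodom}]
(1) If $r_{P,Q}$ is bounded, then $\sum_d\sup_l\phi_l(d)$ is finite by~\eqref{eq:phi} and monotone convergence. So there is a $w$ for which the left side of~\eqref{eq:tail} is at most $1/2$ for all $l$. This gives $r_{Q,P}(l)\le4w+2$.

(2) Suppose that $r_{Q,P}(m)\ge cm$ for all large $m$, where $0<c\le1$. By~\eqref{eq:tail} with $w=\lfloor cm/8\rfloor$, for all large $m$ and all $l\ge m$,
\[
\sum_{cm/8<|d|\le m}\phi_l(d)\ge\frac12 .
\]
These ranges of $d$ are disjoint when $m$ runs through the powers of $\lceil8/c\rceil$. Hence $\Phi(l)\in\Omega(\log l)$, and~\eqref{eq:phi} gives the claim.

(3) Fix distinct blocks $a_1,b_1,a_2,b_2,\dots$, and let $\sigma$ be the concatenation of the \emph{rounds} $a_ib_ia_i$ for $i=1,2,\dots$. The algorithm $P$ stores the whole history in its control state and follows the LRU rule, with one exception. If the trace so far is the prefix of $\sigma$ that ends in $b_i$, then it replaces $a_i$ by $b_i$ with probability $(J_{i-1}+1)/(i+1)$. Here $J_{i-1}$ counts the exceptions made in the first $i-1$ rounds. This is P\'olya's urn, and $J_i$ is uniform on $\{0,\dots,i\}$. Indeed, by induction,
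\[
\Pr[J_i=j]=\frac1i\Bigl(\frac{j}{i+1}+\frac{i-j}{i+1}\Bigr)=\frac1{i+1}.
\]
A complete round costs $Q$ two misses. It costs $P$ three if the exception is made, and two otherwise.

Suppose that $t$ begins with exactly $m\ge0$ complete rounds of $\sigma$. After them $P$ makes at most one more exception, so by $(*)$ the algorithms disagree at most once more. Thus $|P(t)-Q(t)-J_m|\le1$. It follows that $\Pr[P(t)-Q(t)=d]$ is at most $3/(m+1)$, and is zero unless $|d|\le m+1$. So $\phi_l(d)\le3/|d|$ for $d\ne0$, and $r_{P,Q}(l)\in\OO(\log l)$ by~\eqref{eq:phi}.

For the other direction, let $m=\lfloor l/4\rfloor\ge1$ and pad the first $m$ rounds with $k=0,\dots,m$ misses to length $l$. The resulting set has $L_Q=m+1$ and $L_P=(2m+1)/(m+1)<2$. Hence $r_{Q,P}(l)\in\Theta(l)$, and part (2) supplies the matching lower bound on $r_{P,Q}$.
\end{proof}

\section{Upper Bounds for Random Replacement}\label{sec:upper}

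In this section and the next, $\phi_l$ and $\Phi$ refer to $P=R$ and a deterministic $Q$. We need the standard fact that a sum $X$ of independent Bernoulli variables with total variance $\sigma^2>0$ satisfies
\begin{equation}\label{eq:bernoulli}
\max_k\Pr[X=k]\le1/\sigma .
\end{equation}
It follows by Fourier inversion from $|\mathbb E\,e^{i\theta X}|\le e^{-\sigma^2(1-\cos\theta)}\le e^{-2\sigma^2\theta^2/\pi^2}$ for $|\theta|\le\pi$.

Fix a nonempty trace $t$, and let $x_1,\dots,x_m$ be its proper accesses, so that $x_i\ne x_{i+1}$. Repetitions have no effect on $R$. We regard the invalid lines as holding $n$ distinct dummy blocks that are never requested, and write $C_i$ for the set of blocks that $R$ holds after $x_i$. Then $C_0,\dots,C_m$ is a Markov chain. Let $H$ be the number of indices $i$ such that $R$ misses on $x_i$ and hits on $x_{i+1}$.

The following lemma says that the executions with large $H$ cannot concentrate on one observation.

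\begin{lem}\label{lem:coins}
There is a constant $\kappa$, depending only on $n$, such that for all $y$ and all $h\ge1$,
\[
\Pr[R(t)=y\text{ and }H\ge h]\le\kappa/\sqrt h .
\]
\end{lem}

\begin{proof}
Fix $e\in\{0,1\}$ and condition on all $C_i$ with $i\equiv e\pmod2$. Group the accesses into the pairs $(x_{i+1},x_{i+2})$ with $i\equiv e$ and $0\le i\le m-2$. By the Markov property, the numbers of misses in different pairs are conditionally independent. Only $x_1$ and $x_m$ can be left unpaired. The first always misses, and the outcome of an unpaired $x_m$ is determined by the conditioning.

Call a pair \emph{free} if $x_{i+1}\notin C_i$, $x_{i+2}\in C_i$, and
\[
C_{i+2}=(C_i\setminus\{z\})\cup\{x_{i+1}\}\qquad\text{for some }z\in C_i\setminus\{x_{i+2}\}.
\]
The conditioning determines which pairs are free. Let $N_e$ be their number. In a free pair there are exactly two ways to get from $C_i$ to $C_{i+2}$:
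\begin{itemize}
\item $x_{i+1}$ evicts $z$, and $x_{i+2}$ hits. This has probability $1/n$ and costs one miss.
\item $x_{i+1}$ evicts $x_{i+2}$, which then misses and evicts $z$. This has probability $1/n^2$ and costs two misses.
\end{itemize}
Conditionally, $R(t)$ is therefore the sum of a binomial variable with parameters $N_e$ and $1/(n+1)$ and of a variable independent of it. By~\eqref{eq:bernoulli},
\[
\Pr[R(t)=y\text{ and }N_e\ge h/2]\le(n+1)\sqrt{2/(nh)} .
\]
If $R$ misses on $x_{i+1}$ and hits on $x_{i+2}\ne x_{i+1}$, then these two accesses form a free pair for $e\equiv i$. Hence $N_0+N_1\ge H$, and adding the bounds for $e=0$ and $e=1$ proves the lemma.
\end{proof}

Next we show that many misses on blocks that are soon reused make $H$ large. For $K\ge1$, call an index $i$ \emph{$K$-crowded} if $x_i=x_j$ for some $j$ with $i<j\le i+K$. Let $Z_K$ be the number of $K$-crowded indices at which $R$ misses.

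\begin{lem}\label{lem:crowded}
For all integers $h,K\ge1$,
\[
\Pr[Z_K\ge(K+1)2^{K+1}h\text{ and }H<h]\le2/h .
\]
\end{lem}

\begin{proof}
Start a \emph{trial} at the first $K$-crowded index $i$ at which $R$ misses. The trial covers the indices from $i$ to $i+K$, and it \emph{succeeds} if $R$ hits at one of them. Start the next trial at the first $K$-crowded miss after $i+K$, and so on. There are at least $Z_K/(K+1)$ trials. Each successful trial contains its own passage from a miss to a hit, so at most $H$ trials succeed.

A trial starting at $i$ succeeds if $x_i$ survives the fewer than $K$ evictions before its next access. Given the history up to the start of the trial, this has probability at least $(1-1/n)^K\ge2^{-K}$. Let $M=2^{K+1}h$, and count trials that do not take place as successes. The number of successes among the first $M$ trials then stochastically dominates a binomial variable with parameters $M$ and $2^{-K}$. That variable has mean $2h$ and variance at most $2h$, so by Chebyshev's inequality it is below $h$ with probability at most $2/h$. On the event in the statement, all $M$ trials take place and fewer than $h$ succeed.
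\end{proof}

Call an execution \emph{$(h,K)$-quiet} if $H<h$ and $Z_K<(K+1)2^{K+1}h$. As $Q(t)$ is not random, the two lemmas give, for every $d$,
\begin{equation}\label{eq:quiet}
\Pr[R(t)-Q(t)=d\text{ and the execution is not $(h,K)$-quiet}]\le\frac{\kappa+2}{\sqrt h}.
\end{equation}
It remains to show that quiet executions have a small difference in misses. This does not require finite control.

\begin{prop}\label{prop:upper}
If $Q$ settles, then $\Phi(l)\in\OO(l/\log l)$. If $Q$ settles and forgets, then $\Phi(l)\in\OO(\sqrt l)$.
\end{prop}

\begin{proof}
Since $x_1$ misses, the hits of $R$ on $x_1,\dots,x_m$ form exactly $H$ maximal runs, and its misses form at most $H+1$.

We begin with negative differences. Let $Q$ settle with constant $K_0$. A run of hits of $R$ involves at most $n$ blocks, so $Q(t)-R(t)\le K_0H$. Lemma~\ref{lem:coins} with $h=\lceil|d|/K_0\rceil$ gives $\phi_l(d)\le\kappa\sqrt{K_0/|d|}$ for $d<0$. The differences $d\le0$ thus have total weight $\OO(\sqrt l)$.

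For positive differences, take any $K\ge1$ and delete the $K$-crowded indices from the runs of misses of $R$. What remains are at most $Z_K+H+1$ segments, each of them $K$-sparse. If $Q$ has $W$ hits on these segments in total, then
\begin{equation}\label{eq:positive}
R(t)-Q(t)\le Z_K+W .
\end{equation}

If $Q$ forgets, let $K$ be the constant from the definition. Then $W\le K(Z_K+H+1)$. By~\eqref{eq:positive}, an $(h,K)$-quiet execution has $R(t)-Q(t)<ch$, where $c=(K+1)^22^{K+1}+K$. For $d\ge c$ and $h=\lfloor d/c\rfloor$, no quiet execution has difference $d$. So~\eqref{eq:quiet} gives $\phi_l(d)\in\OO(1/\sqrt d)$, and summing over $d<l$ yields $\Phi(l)\in\OO(\sqrt l)$.

Without the assumption that $Q$ forgets, let $l$ be large, $|t|\le l$, $K=\lfloor\frac14\log_2l\rfloor$, and $h=\lceil\sqrt l\rceil$. Among consecutive proper accesses to distinct blocks, $Q$ has at most $n_Q$ hits. So it has at most $n_Q(s/K+1)$ hits on a $K$-sparse segment of length $s$, and $W\le n_Q(l/K+Z_K+H+1)$. By~\eqref{eq:positive}, an $(h,K)$-quiet execution satisfies
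\[
R(t)-Q(t)\le n_Q\,l/K+\OO(l^{3/4}\log l)\le2n_Q\,l/K .
\]
For all larger $d$, \eqref{eq:quiet} gives $\phi_l(d)\le(\kappa+2)\,l^{-1/4}$. Altogether,
\[
\Phi(l)\le\OO(\sqrt l)+2n_Q\,l/K+(\kappa+2)\,l^{3/4}\in\OO(l/\log l).\qedhere
\]
\end{proof}

\section{Lower Bounds for Random Replacement}\label{sec:lower}

We construct three families of traces. The first works for every deterministic algorithm, and the other two are obtained by pumping under finite control.

\subsection{Arbitrary Deterministic Algorithms}

\begin{prop}\label{prop:general}
For every deterministic $Q$ we have $\Phi(l)\in\Omega(\sqrt l)$ and $r_{Q,R}(l)\in\Omega(l)$.
\end{prop}

\begin{proof}
We build a trace in rounds of $g=n_Q+2$ accesses. Each round requests $n_Q+1$ fresh blocks, and then one of these that $Q$ no longer holds. Let $t_m$ consist of the first $m$ rounds, so that $Q(t_m)=gm$.

The block requested twice in a round is not the last of its fresh blocks. So $R$ hits on it with probability $(1-1/n)^k$ for some $1\le k\le n_Q$ determined by the trace. This event depends only on the lines chosen for the fresh blocks of the round, so the rounds are independent. Thus $R(t_m)=gm-X_m$, where $X_m$ is a sum of $m$ independent Bernoulli variables with parameters in $[\delta,1-\delta]$, for a constant $\delta>0$. Its mean $\mu_m$ increases with $m$ in steps between $\delta$ and $1$.

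For $1\le m\le l/g$, Chebyshev's inequality shows that the integers within distance $\sqrt l$ of $-\mu_m$ have weight at least $3/4$. We can choose $\Omega(\sqrt l)$ of these intervals that are pairwise disjoint. This proves the first claim.

For the second, let $l$ be large and $M=\lfloor l/(2g+2)\rfloor$. For $M\le m\le2M$, pad $t_m$ with $g(2M-m)+\lfloor\mu_m\rfloor$ misses to length $l$, and let $T$ be the set of these traces. Their miss counts are $2gM+\lfloor\mu_m\rfloor$ under $Q$ and $2gM+\lfloor\mu_m\rfloor-X_m$ under $R$. Hence $L_Q(T)\ge\delta M$, while
\[
L_R(T)=\sum_{y\in\mathbb Z}\ \max_{M\le m\le2M}\Pr[X_m=\lfloor\mu_m\rfloor+y].
\]
Every term is $\OO(1/\sqrt M)$ by~\eqref{eq:bernoulli}, so those with $|y|\le\sqrt M$ contribute $\OO(1)$.

For $|y|>\sqrt M\ge2$, split $X_m=X'+X''$ into two independent sums of $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ terms. Each has variance $\Theta(M)$. If $X_m=\lfloor\mu_m\rfloor+y$, then one of the two deviates from its mean by at least $|y|/4$. This has probability $\OO(M/y^2)$ by Chebyshev's inequality. Given its value, the other must take one prescribed value, which has probability $\OO(1/\sqrt M)$ by~\eqref{eq:bernoulli}. The term is therefore $\OO(\sqrt M/y^2)$, and these terms also sum to $\OO(1)$. So $L_R(T)\in\OO(1)$, which proves the second claim.
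\end{proof}

\subsection{Algorithms That Do Not Settle}

\begin{prop}\label{prop:settle}
If $Q$ has finite control and does not settle, then $\Phi(l)\in\Omega(l)$.
\end{prop}

\begin{proof}
Take a segment over a set $A$ of at most $n$ blocks on which $Q$ misses more than $|S_Q|(n+1)^{n_Q}$ times. During the segment, each line has either its content from the start of the segment or a block from $A$. So two of the misses occur in the same configuration. This gives a trace $u$, a word $w\in A^+$, and a $k\ge1$ with $Q(uw^j)=Q(u)+jk$ for all $j\ge0$.

On $w^j$, the number of blocks from $A$ that $R$ holds never decreases. At each miss some line holds no block from $A$, so the number increases with probability at least $1/n$. It can increase at most $n$ times, so the expected number of misses on $w^j$ is at most $n^2$. By Markov's inequality, $R(uw^j)\le c:=|u|+2n^2$ with probability at least $1/2$.

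Hence the interval $[-Q(u)-jk,\,-Q(u)-jk+c]$ has weight at least $1/2$ whenever $1\le j\le(l-|u|)/|w|$. Among these intervals, $\Omega(l)$ are pairwise disjoint.
\end{proof}

\subsection{Algorithms That Do Not Forget}

The last construction makes $Q$ hit $\Omega(l/\log l)$ times, while spacing out the reuses of blocks so widely that $R$ is unlikely to profit from them.

\begin{prop}\label{prop:forget}
If $Q$ has finite control and does not forget, then $\Phi(l)\in\Omega(l/\log l)$.
\end{prop}

\begin{proof}
We first describe $Q$ by a finite graph. Here the type of a block $b$ is the function $\evict_Q(\cdot,b)$. Call $b$ \emph{rare} if only finitely many blocks have its type. The set $F$ of rare blocks is finite. A node records the control state, the line of the last access (if any), and the content with each non-rare block replaced by a placeholder. From each node there is one edge for a hit on each valid line, one for a miss on each uncached rare block, and one for a miss on each type of non-rare blocks. Edges of the last kind are \emph{plain}. Hits on the line of the last access are the repetitions, and all remaining edges are \emph{special}. So the proper edges are the plain and the special ones. Let $V$ and $E$ be the numbers of nodes and edges, and put
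\[
s=n_Q+|F|,\qquad K=(s+1)(V+1).
\]
Every trace induces a walk from the initial node. Conversely, every such walk has a \emph{realization}: a trace that induces it and requests a fresh block at each plain edge.

Call a proper access \emph{$k$-isolated} if its block is not requested by any of the $k$ preceding proper accesses (or by any, if there are fewer). In a realization, plain accesses are $k$-isolated for every $k$. For special accesses, in any trace, the property can be read off the walk. A proper hit is $k$-isolated if and only if none of the $k$ preceding proper edges uses its line. A miss on a rare block is $k$-isolated if and only if none of them accesses that block.

\emph{Step 1: a cycle with an isolated hit.}
Let $K'=2K+E^{2K}$. Since $Q$ does not forget, some trace has a $K'$-sparse segment with more than $K'$ hits. The accesses of the segment after the first $2K$ are $2K$-isolated, and more than $E^{2K}$ of them are hits. For two of these hits, the sequences of the last $2K$ proper edges, ending with the hit itself, coincide. Let $\rho$ be the walk up to and including the first hit, and $\gamma$ its continuation up to and including the second. Then $\gamma$ is closed and contains a proper hit. Moreover, all walks $\rho\gamma^j$ end in the same $2K$ proper edges. So each proper edge of a later copy of $\gamma$ has the same $2K$ proper predecessors as in the first copy. It follows that in a realization of $\rho\gamma^\omega$, every proper access after $\rho$ is $2K$-isolated.

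\emph{Step 2: stretching the cycle.}
Cut $\gamma^\omega$ into consecutive \emph{chunks} of $K$ proper edges each. The proper accesses of a chunk request distinct blocks, so they include at most $n_Q$ hits and at most $|F|$ misses on rare blocks. With at most $s$ special edges, the chunk has a stretch that contains $V$ plain edges and no special edge. Two of the $V+1$ nodes before these plain edges and after the last of them coincide. Thus each chunk contains a \emph{loop}, by which we mean a closed subwalk with at least one plain edge and no special edge.

Given $k\ge1$, replace one loop in each chunk by $k$ copies of itself, and let $\tau$ be a realization of the resulting infinite walk. Consider a special edge in a chunk other than the first, and the part of the walk from the start of the preceding chunk until just before this edge. Originally this part had fewer than $2K$ proper edges, so none of them used the line of the hit, or the rare block of the miss, respectively. Now it consists of copies of the same edges, at least $k$ of which are proper. So the special access is $k$-isolated in $\tau$.

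Hence all but at most $c=|\rho|+K$ proper accesses of $\tau$ are $k$-isolated, where $c$ does not depend on $k$. Also, the $j$-th proper hit of $Q$ occurs among the first $k(|\rho|+j|\gamma|)$ accesses of $\tau$.

\emph{Step 3: running $R$.}
Let $k=c+\lceil n\ln(2l)\rceil$, and run $R$ on the first $l$ accesses of $\tau$. Suppose that some $k$-isolated access hits, and consider the first one. At least $k$ proper accesses separate it from the previous access to its block, and at most $c$ of these were hits. So the block survived the $k-c$ evictions that followed that previous access. For a fixed position of the previous access, this has probability at most $(1-1/n)^{k-c}\le1/(2l)$. By the union bound, with probability at least $1/2$ no $k$-isolated access hits, and then $R$ has at most $c$ proper hits.

On any trace, $R-Q$ equals the number of proper hits of $Q$ minus that of $R$. Applying this to the prefix of $\tau$ that ends with the $j$-th proper hit of $Q$, we find that $[j-c,j]$ has weight at least $1/2$ whenever $1\le j\le(l/k-|\rho|)/|\gamma|$. Among these intervals, $\Omega(l/\log l)$ are pairwise disjoint.
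\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
By~\eqref{eq:phi} and monotonicity, $\Phi(\lfloor l/2\rfloor)\le r_{R,Q}(l)\le\Phi(l)$ for $l\ge2$. Both leak ratios are at most $l$. Proposition~\ref{prop:general} now gives the claims for arbitrary $Q$. In the three finite-control cases, the lower bounds are Propositions~\ref{prop:general}, \ref{prop:forget}, and~\ref{prop:settle}, in this order, and the two sublinear upper bounds are Proposition~\ref{prop:upper}.
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is that of Ca\~nones, K\"opf, and Reineke~\cite{CKR19}. We take from it the model, the deterministic leak ratio, its description by a pair of traces, and the ideas of padding with common hits and misses and of pumping in a finite quotient. That paper computes the ratios of LRU and FIFO with two lines on short traces and observes that they grow at different rates. It does not show that slopes exist in general or determine which ones are possible.

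It also reports that Schr\"oder~\cite{Sch18} obtained non-dominance results for random replacement under a similar notion of leak competitiveness. We know that work only through this report, and we claim no priority for the qualitative statement that random replacement does not dominate standard policies. Our contributions on this side are the orders of growth in Theorem~\ref{thm:random} and the treatment of arbitrary randomized algorithms in Theorem~\ref{thm:nodom}.

Comparing the misses of two algorithms on all traces originates in competitive analysis~\cite{ST85}. Reineke and Grund~\cite{RG08} compute such comparisons from a finite quotient of pairs of cache states. Settling is a relaxation of the classical notion of a conservative paging algorithm~\cite{You94}, and forgetting resembles finiteness of the \emph{evict} metric of Reineke, Grund, Berg, and Wilhelm~\cite{RGBW07}. Reineke and Salinger~\cite{RS15} bound how the expected number of misses of random replacement changes when the trace is perturbed, whereas we need bounds on the probabilities of individual values. Obtaining these by exposing a binomial summand is a known technique for local limit theorems, called Bernoulli part extraction~\cite{DM95}. Lemma~\ref{lem:coins} locates such a summand in the execution of a cache on an arbitrary trace.

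Min-entropy leakage is due to Smith~\cite{Smi09}, and the formula for its maximum over priors is from Braun, Chatzikokolakis, and Palamidessi~\cite{BCP09}. Replacement policies have also been compared for adversaries who probe a shared cache, both analytically~\cite{CKR17} and by simulation~\cite{GKL22}. Those studies concern a different observation from the total execution time considered here.

\section{Conclusions}\label{sec:concl}

For deterministic cache algorithms with finite control, the single inequality $|\alpha-\beta|\le\alpha\beta$ determines which rational slopes in $[0,1]$ the two leak ratios can have. Random replacement is not bound by this symmetry. Against an adversary who times one run, it gains a quadratic advantage over LRU and FIFO of the same capacity, and its leak ratio relative to any deterministic finite-control algorithm has one of three shapes. No randomized algorithm turns such an advantage into dominance over a deterministic one.

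\end{document}
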